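\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bA}{{\boldsymbol{A}}}
\newcommand{\bB}{{\boldsymbol{B}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bomega}{{\boldsymbol{\omega}}}
\newcommand{\blambda}{{\boldsymbol{\lambda}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\vol}{\mathop{\mathrm{vol}}\nolimits}
\newcommand{\sigmae}{{\sigma_\text{e}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Minimum Reconstruction Error of \\ High-Dimensional Lattice Sampling Above the Landau Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asymptotically exact lower bound is derived for the error of lattice sampling in high dimensions. The signal is a stationary process whose spectrum is constant on a $d$-dimensional ball, and the best linear interpolator is used. If the sampling rate per dimension is $\kappa>1$ times the Landau rate, the lower bound of Agrell and Cs\'ebfalvi is zero. It is proved that for every fixed $\kappa$ with $1<\kappa<\kappa_*\approx1.071$, the smallest normalized error variance of any lattice is $(1/2+o(1))\kappa^{-d}$ as $d\to\infty$, and that a random lattice attains it with probability tending to one. For fixed $\kappa_*\le\kappa<\sqrt2\,\kappa_*\approx1.515$, an explicit exponential lower bound is proved, which is not claimed to be sharp. The proofs rest on a linear-programming estimate for spherical caps that retains the leading constant.
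\end{abstract}

\section{Introduction}

Sampling on a lattice places a copy of the signal spectrum at every point of the dual lattice. An isotropically bandlimited signal can be recovered exactly when these copies form a sphere packing \cite{petersen}. In high dimensions, packings are exponentially sparse, and exact recovery needs exponentially more samples than Landau's density condition \cite{landau} would suggest. It is natural to ask how small the error can be made at the rates in between.

Agrell and Cs\'ebfalvi \cite{agrell} proved that the normalized error variance is at least $\max\{0,1-\kappa^d\}$, where $\kappa$ is the sampling rate divided by the Landau rate, with equality precisely when the copies pack or cover. For fixed $\kappa<1$ and large $d$, their bound is attained by Rogers' lattice coverings \cite{rogers}. At $\kappa=1$, the overlap estimate of Erd\H{o}s, Few, and Rogers \cite{efr} gives a normalized error of at least $0.076$ for large $d$; see \cite{hoehner} for recent work on the spherical version. For $\kappa>1$, the bound of \cite{agrell} vanishes. A positive bound can then be read off from upper bounds on the packing density \cite{kl,openai,zubrilina}, but it accounts for only one neighboring copy and is exponentially too small (Sec.~\ref{sec:num}).

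The closest earlier results belong to coding theory and energy minimization. Ashikhmin, Barg, and Litsyn \cite{abl} used linear programming to bound distance distributions, and through them the error probability of the Gaussian channel. Burnashev \cite{burnashev} and Ben-Haim and Litsyn \cite{benhaim} developed this approach and identified the error exponent on an interval below the critical rate. The interval in \cite{burnashev} has length up to $0.06866$ nats, the constant that also appears here. Those results concern exponents only. They also average over the noise radius, whereas the sampling problem prescribes the radius. Cohn and de Courcy-Ireland \cite{cohn} proved that random lattices minimize certain Gaussian pair energies within a factor $1+o(1)$. The reconstruction error is not a pair energy, however, since many copies may overlap at the same frequency.

In this paper, we determine the minimum error, including its leading constant, for every fixed $1<\kappa<\kappa_*\approx1.071$ as $d\to\infty$. We also give an exponential lower bound for $\kappa_*\le\kappa<\sqrt2\,\kappa_*$. The contribution lies in the lower bounds; the matching upper bound is the usual mean-value argument \cite{siegel,ingber}. The exponential rates of the old and new bounds are compared numerically at the end.

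\section{Definitions and problem statement}

We use the model and notation of \cite{agrell}. The sampling lattice is $\Lambda(\bB)\subset\R^d$. Its dual, multiplied by $2\pi$, is $\Lambda(\bA)$ and has Voronoi cell $\Omega(\bA)$. The signal is a stationary process of variance $\sigma^2$. Its power spectral density is constant on the ball $\Delta=\{\bomega:\|\bomega\|\le\omega_0\}$ and zero elsewhere. By \cite[Th.~1]{agrell}, the average error variance $\sigmae^2$ of the best linear interpolator satisfies
\begin{align}\label{eq:eps}
\varepsilon\triangleq\frac{\sigmae^2}{\sigma^2}=\frac{\vol(\Delta\setminus\Omega(\bA))}{\vol\Delta}.
\end{align}
The sampling rate is $r=(\vol\Omega(\bA))^{1/d}$, the Landau rate is $(\vol\Delta)^{1/d}$, and the oversampling factor is
\begin{align}
\kappa\triangleq\frac{r}{(\vol\Delta)^{1/d}}=\frac{\Gamma(d/2+1)^{1/d}}{\sqrt\pi}\,\frac{r}{\omega_0}.
\end{align}
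A \emph{random lattice} is drawn from the invariant probability measure on lattices of the given cell volume. We write $x_+=\max\{x,0\}$.

For $0<q<1$, put $\beta=\frac12\left((1-q^2)^{-1/2}-1\right)$ and
\begin{align}
L(q)\triangleq-\ln(1-q),\qquad J(q)\triangleq(1+\beta)\ln(1+\beta)-\beta\ln\beta,\qquad Q(q)\triangleq\tfrac12L(q)-J(q).
\end{align}
Here $J$ is the Kabatiansky--Levenshtein exponent for spherical codes \cite{kl}. We fix $q_*=0.454$, which is the maximizer of $Q$ rounded to three decimals. Then $L(q_*)=0.6051\ldots$, $J(q_*)=0.2339\ldots$, and
\begin{align}\label{eq:star}
Q(q_*)=0.0686\ldots>L(q_*)/9=0.0672\ldots,\qquad \kappa_*\triangleq e^{Q(q_*)}=1.0710\ldots.
\end{align}
The problem is to minimize $\varepsilon$ over all lattices with a given $\kappa$, as $d\to\infty$.

\section{The reconstruction error}

Theorem~\ref{th:main} gives the minimum error on an interval of rates, and Theorem~\ref{th:high} continues the lower bound to higher rates. In both, the error terms in the lower bounds are independent of the lattice.

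\begin{theorem}\label{th:main}
Fix $1<\kappa<\kappa_*$. As $d\to\infty$, every sampling lattice with oversampling factor $\kappa$ satisfies
\begin{align}\label{eq:main}
\sigmae^2\ge\left(\tfrac12-o(1)\right)\kappa^{-d}\sigma^2.
\end{align}
For every $d\ge2$, some lattice satisfies $\sigmae^2\le\frac12\kappa^{-d}\sigma^2$. For a random lattice, $2\kappa^d\sigmae^2/\sigma^2\to1$ in probability.
\end{theorem}

\begin{theorem}\label{th:high}
Fix $\kappa_*\le\kappa<\sqrt2\,\kappa_*$. As $d\to\infty$, every sampling lattice with oversampling factor $\kappa$ satisfies
\begin{align}\label{eq:high}
\sigmae^2\ge\kappa_*^{-d}\left(2-\kappa^2/\kappa_*^2\right)^{d/2}e^{-o(d)}\sigma^2.
\end{align}
\end{theorem}

Both theorems follow by restricting the copies of $\Delta$ to a randomly placed sphere, where they become caps. Let $\nu$ be the uniform probability measure on the unit sphere of $\R^d$. The cap with unit center $\bu$ and \emph{height} $s$ is $\{\by:\|\by\|=1,\ \langle\by,\bu\rangle\ge s\}$. The next result is proved in Sec.~\ref{sec:caps}.

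\begin{theorem}\label{th:caps}
Fix $M>0$, $0<q\le q_*$, and $q\le h<(1+q)/2$. Put $\gamma=(h-q)/(1-h)\in[0,1)$, and let $t=e^{-\delta d}$ for a fixed $\delta$ with
\begin{align}\label{eq:cond}
\tfrac19L(h)+\tfrac12\ln(1-\gamma^2)<\delta<\tfrac12L(h)-J(q).
\end{align}
There is a positive sequence $\Theta_d$ with
\begin{align}\label{eq:theta}
\Theta_d=\begin{cases}1-o(1),&h=q,\\(1-\gamma^2)^{d/2}e^{-o(d)},&h>q,\end{cases}
\end{align}
such that the following holds uniformly over all finite families of caps with heights within $M/\sqrt d$ of $\sqrt h$. If the measures of the caps sum to $P$, and $N(\by)$ of the caps contain $\by$, then
\begin{align}\label{eq:caps}
\int(N-1)_+\,d\nu\ge\Theta_d\left[(1-o(1))\,tP-\tfrac12t^2\right].
\end{align}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Scale so that $\omega_0=1$, and put $\delta=\ln\kappa$, so that $t=\kappa^{-d}=\vol\Delta/\vol\Omega(\bA)$. Let $N_\bA(\bomega)$ count the points of $\Lambda(\bA)$ within distance $1$ of $\bomega$. Its average over $\Omega(\bA)$ is $t$. Within $\Omega(\bA)$, it is positive exactly on $\Delta\cap\Omega(\bA)$, which by \eqref{eq:eps} is a fraction $t(1-\varepsilon)$ of the cell. Hence the average of $(N_\bA-1)_+$ is $t\varepsilon$.

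Suppose that $q$ and $h$ satisfy the hypotheses of Theorem~\ref{th:caps}, and let $\varrho^2=h/(1-h)$. If $\bz$ is uniform in $\Omega(\bA)$ and $\by\sim\nu$ independently, then $\bz+\varrho\by$ is uniform modulo $\Lambda(\bA)$. For a lattice point with $\|\blambda-\bz\|=\ell>0$, the condition $\|\bz+\varrho\by-\blambda\|\le1$ says that $\by$ lies in a cap of height
\begin{align*}
s(\ell)=\frac{\ell^2+\varrho^2-1}{2\varrho\ell}.
\end{align*}
Keep only the finitely many caps with $|s(\ell)-\sqrt h|\le M/\sqrt d$, and let $P(\bz)$ be their total measure. Unfolding the sum over the lattice gives
\begin{align*}
\E P(\bz)=t\Pr\left\{\big|s(\|\varrho\by+\bomega\|)-\sqrt h\big|\le M/\sqrt d\right\},
\end{align*}
where $\bomega$ is uniform in $\Delta$ and independent of $\by$. The variable $\|\varrho\by+\bomega\|^2-1-\varrho^2$ has mean square $O(1/d)$, and $s(\sqrt{1+\varrho^2})=\sqrt h$. By Chebyshev's inequality, $\E P(\bz)\ge t(1-C/M^2)$ for large $d$, where $C$ depends only on $h$. Discarding caps cannot increase $(N-1)_+$, so averaging \eqref{eq:caps} over $\bz$ yields
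\begin{align}\label{eq:transfer}
\varepsilon\ge\Theta_d\,t\left(\tfrac12-C/M^2-o(1)\right).
\end{align}

To choose the parameters, we show that $Q$ is a concave function of $L$ for $0<q\le q_*$. Write $q=1/\cosh\theta$, so that $\theta>1.4$. Differentiation gives
\begin{align*}
\frac{dJ}{dL}=\frac{\theta\coth\theta}{1+\cosh\theta},\qquad
\frac{d}{d\theta}\ln\frac{dJ}{dL}=\frac1\theta-\frac{1-q+q^2}{\sqrt{1-q^2}}\le\frac1\theta-\frac34<0.
\end{align*}
Thus $dJ/dL$ increases with $q$, which proves the concavity. As $Q$ and $L$ vanish at $0$, it follows from \eqref{eq:star} that $Q(q)/L(q)\ge Q(q_*)/L(q_*)>1/9$. Since $0<\delta<Q(q_*)$, there is a $q<q_*$ for which $L(q)$ is slightly larger than $\delta L(q_*)/Q(q_*)$, and then $L(q)/9<\delta<Q(q)$. This is \eqref{eq:cond} with $h=q$. Letting first $d$ and then $M$ tend to infinity in \eqref{eq:transfer} proves \eqref{eq:main}.

For the upper bound, a point $\bomega$ lies outside $\Omega(\bA)$ only if some nonzero $\blambda\in\Lambda(\bA)$ satisfies $\|\bomega-\blambda\|\le\|\bomega\|$. By Siegel's theorem \cite{siegel}, the expected number of nonzero points of a random lattice in a Borel set is the volume of the set divided by the cell volume. With $\bomega$ uniform in $\Delta$, this gives $\E\varepsilon\le t\,\E\|\bomega\|^d=t/2$. In particular, some lattice has $\varepsilon\le t/2$. Finally, $2\varepsilon/t$ is always at least $1-o(1)$ and has mean at most $1$, so it tends to $1$ in probability by Markov's inequality.
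\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:high}]
Let $q=q_*$ and $\gamma_0=\kappa^2/\kappa_*^2-1\in[0,1)$, so that $\delta=\ln\kappa=Q(q_*)+\frac12\ln(1+\gamma_0)$. For $\gamma\in(\gamma_0,1)$, define $h$ by $1+\gamma=(1-q)/(1-h)$. Then $L(h)=L(q_*)+\ln(1+\gamma)$, and the right inequality in \eqref{eq:cond} holds. At $\gamma=\gamma_0$, the left inequality reads
\begin{align*}
\tfrac19L(q_*)+\tfrac19\ln(1+\gamma_0)<Q(q_*)-\tfrac12\ln(1-\gamma_0).
\end{align*}
This is true by \eqref{eq:star}, so the left inequality also holds for $\gamma$ near $\gamma_0$. With $M$ large and fixed, \eqref{eq:transfer} gives $\varepsilon\ge\kappa^{-d}(1-\gamma^2)^{d/2}e^{-o(d)}$. Letting $\gamma\downarrow\gamma_0$ proves \eqref{eq:high}.
\end{IEEEproof}

Theorem~\ref{th:main} says that a moderate amount of oversampling leaves asymptotically nothing to be gained by choosing the lattice carefully. Some upper limit on $\kappa$ is necessary for this conclusion. For $\kappa>2$, the Minkowski--Hlawka theorem provides lattices with zero error.

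\section{The overlap of spherical caps}\label{sec:caps}

This section proves Theorem~\ref{th:caps}. Lemma~\ref{lem:triple} bounds triple intersections, Lemmas~\ref{lem:poly} and \ref{lem:pairs} bound the sum of pairwise intersections from below, and a greedy selection combines the two.

The parameters $q,h,M$ are fixed as in the theorem, $d$ is large, and all estimates are uniform over the families of caps. Cap $C_i$ has center $\bu_i$ and height $s_i\in[s_-,s_+]$, where $s_\pm=\sqrt h\pm M/\sqrt d$. We write $c_{ij}=\langle\bu_i,\bu_j\rangle$, and $p_i$, $p_{ij}$, $p_{ijk}$ for the measures of $C_i$, $C_i\cap C_j$, $C_i\cap C_j\cap C_k$. A pair of distinct indices is \emph{close} if $c_{ij}\ge q-d^{-1/5}$. One coordinate of $\by\sim\nu$ has density $w(c)=w_d(c)$ proportional to $(1-c^2)^{(d-3)/2}$.

\begin{lemma}\label{lem:triple}
For all $i$ and all close pairs $\{i,j\}$,
\begin{align}\label{eq:sizes}
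p_i=(1-h)^{d/2}e^{o(d)},\qquad p_{ij}=\left(1-\frac{2h}{1+c_{ij}}\right)^{d/2}e^{o(d)}.
\end{align}
If moreover $c_{ik}\ge c_{ij}\ge c_{jk}$, then
\begin{align}\label{eq:triple}
p_{ijk}\le e^{dL(h)/9+o(d)}\,\frac{p_{ij}\,p_{ik}}{p_i}.
\end{align}
\end{lemma}

\begin{IEEEproof}
Integrating $w$ shows that a cap of height $s\ge0$ has measure $((1-s^2)_++o(1))^{d/2}$, which gives $p_i$. If $\bv$ is a convex combination of the centers of some caps, their intersection lies in $\{\langle\by,\bv\rangle\ge s_-\}$. Taking $\bv=(\bu_i+\bu_j)/2$ gives the upper bound on $p_{ij}$.

For the lower bound, project $\nu$ onto a two-dimensional subspace containing $\bu_i$ and $\bu_j$. The projection has density $\frac{d-2}{2\pi}(1-\|\bz\|^2)^{(d-4)/2}$. Both cap inequalities hold on the disc of radius $1/d$ centered at $(s_++1/d)(\bu_i+\bu_j)/(1+c_{ij})$. On this disc, $\|\bz\|^2=2h/(1+c_{ij})+o(1)$, which is bounded away from $1$. This proves \eqref{eq:sizes}.

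For \eqref{eq:triple}, put $X=(1-c_{ij})/2$ and $Y=(1-c_{ik})/2\le X$. If $X=0$, the claim follows from $p_{ijk}\le p_i$ and \eqref{eq:sizes}. Otherwise, let $\bv=\alpha(\bu_i+\bu_k)/2+(1-\alpha)\bu_j$ with $\alpha=2X/(4X-Y)$. Since $c_{jk}\le c_{ij}$,
\begin{align*}
1-\|\bv\|^2\ge\alpha^2Y+4\alpha(1-\alpha)X=\frac{4X^2}{4X-Y}\triangleq Z.
\end{align*}
Here $Z\le4X/3<1$. With $\phi(X)=(1-h/(1-X))_+/(1-h)$, we obtain
\begin{align*}
\left(\frac{p_{ijk}\,p_i}{p_{ij}\,p_{ik}}\right)^{2/d}\le\frac{\phi(Z)}{\phi(X)\phi(Y)}+o(1).
\end{align*}
If $Z\ge1-h$, then $\phi(Z)=0$ and we are done. Otherwise,
\begin{align}\label{eq:integral}
\ln\frac{\phi(Z)}{\phi(X)\phi(Y)}=\int_1^{1/(1-h)}\left[\frac{uX}{1-uX}+\frac{uY}{1-uY}-\frac{uZ}{1-uZ}\right]\frac{du}{u}.
\end{align}
In terms of $x=uX$ and $y=Y/X\le1$, the bracket equals
\begin{align*}
\frac{x(1-2x)\,y(3-2x-y)}{(1-x)(1-xy)(4-4x-y)},
\end{align*}
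where each factor in the denominator is positive. This is nonpositive for $x\ge1/2$. For $x<1/2$, it increases with $y$, so it is at most
\begin{align*}
\frac{2x(1-2x)}{(1-x)(3-4x)}\le\frac29.
\end{align*}
The last inequality is equivalent to $22x^2-16x+3\ge0$, which holds for all real $x$. Thus \eqref{eq:integral} is at most $2L(h)/9$.
\end{IEEEproof}

Let $\psi_0,\psi_1,\ldots$ be the orthonormal Gegenbauer polynomials for $w$, with $\psi_j(1)>0$. A nonnegative combination of them is called \emph{positive definite}. We use two standard facts \cite{dgs,kl}. Products of positive definite polynomials are positive definite, and every such polynomial $g$ satisfies
\begin{align}\label{eq:delsarte}
\iint g(\langle\bu,\bv\rangle)\,d\mu(\bu)\,d\mu(\bv)\ge P^2\int_{-1}^1gw\,dc
\end{align}
for every measure $\mu$ of total mass $P$ on the sphere. Define $G(c)=-\frac12\ln(1-q^2)$ for $c\le q$, and extend $G$ continuously to $c>q$ by
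\begin{align*}
G'(c)=\frac{q^2}{(1-q^2)c+\sqrt{(1-q^2)(c^2-q^2)}}.
\end{align*}

The next polynomial is a variant of the one in \cite{kl}, built from the three-term recurrence as in the spectral approach of \cite{barg}. Its growth is estimated through the logarithmic derivative, in the spirit of \cite{abl}. What matters here is that $gw$ is concentrated on a scale smaller than $d^{-1/2}$.

\begin{lemma}\label{lem:poly}
Fix $D\ge0$, and put $q'=q+D/\sqrt d$ and $\zeta=d^{-11/20}$. There is a positive definite polynomial $g$ such that:
\begin{enumerate}
\item[(a)] $g(c)\le0$ for $c\le q'-\zeta$;
\item[(b)] $gw$ and $g_+w$ are within $o(1)$ in $L^1$ of a probability density under which $\sqrt d\,(c-q')\to0$ in probability;
\item[(c)] $g(c)w(c)\le d^{O(1)}\exp(-b_0d(c-q')^{3/2})$ for $q'\le c\le0.9$, with a constant $b_0>0$;
\item[(d)] $g(c)\le e^{dG(c)+o(d)}$ on $[-1,1]$, and $\max_{[-1,1]}g\le e^{dJ(q)+o(d)}$.
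\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $m$ be the largest integer with $4m(m+d-2)\le(d-1)^2q'^2/(1-q'^2)$. Then $2m+d=d/\sqrt{1-q'^2}+O(1)$, and in particular $m/d\to\beta$. Let $n=\lfloor d^{2/5}\rfloor$. The recurrence is
\begin{align*}
c\psi_j=\alpha_{j+1}\psi_{j+1}+\alpha_j\psi_{j-1},\qquad\alpha_j^2=\frac{j(j+d-3)}{(2j+d-2)(2j+d-4)},
\end{align*}
so $\alpha_j=q'/2+O(d^{-3/5})$ for $m-n\le j\le m$. Set
\begin{align*}
v_i=\sqrt{2/n}\,\sin(\pi i/n),\qquad\Psi=\sum_{i=1}^{n-1}v_i\psi_{m-i},\qquad g(c)=\left(1+\frac{c-q'}{\zeta}\right)\Psi(c)^2.
\end{align*}
Property (a) is immediate. We have $\sum v_i^2=1$ and $v_{i-1}+v_{i+1}=2\cos(\pi/n)v_i$. Hence the coefficient of $\psi_{m-i}$ in $(c-q')\Psi$ is $O(d^{-3/5})v_i$ for $0<i<n$. For $i=0$ and $i=n$, it is positive and $O(n^{-3/2})=O(d^{-3/5})$. Since $d^{-3/5}=o(\zeta)$, the polynomial $(c-q'+\zeta)\Psi$ is positive definite, and so is $g$. The same estimates give $\int(c-q')^2\Psi^2w=O(d^{-6/5})$. By the Cauchy--Schwarz inequality, $\int|g-\Psi^2|w=O(d^{-1/20})$. This proves (b), with the density $\Psi^2w$.

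For (c) and (d), we use $g\le(3/\zeta)\sum_{j=1}^m\psi_j^2$. The maximum of $\psi_j^2$ is $\psi_j(1)^2$, the dimension of the space of spherical harmonics of degree $j$. The sum is therefore at most $\binom{m+d}{d}=e^{dJ(q)+o(d)}$, which is the second part of (d).

A polynomial $f$ of degree at most $m$ satisfies $\max_If^2\le(m+1)^2|I|^{-1}\int_If^2$ on any interval $I$, as its Legendre expansion shows. Taking $|I|=1/d$ gives
\begin{align}\label{eq:sup}
\psi_j(c)^2w(c)\le d^{O(1)},\qquad0\le c\le0.9,\quad j\le m.
\end{align}
To the right of the largest zero of $\psi_j$, the function $u=\psi_j'/\psi_j$ is decreasing, because all zeros are real. The Gegenbauer differential equation $(1-c^2)\psi_j''-(d-1)c\psi_j'+j(j+d-2)\psi_j=0$ then implies
\begin{align*}
(1-c^2)u^2-(d-1)cu+j(j+d-2)\ge0.
\end{align*}
For $q'<c<1$ and $j\le m$, the discriminant of this quadratic in $u$ is at least $(d-1)^2(c^2-q'^2)/(1-q'^2)>0$. Its larger root tends to infinity as $c\to1$, while $u$ stays finite. By continuity, $u$ is at most the smaller root as long as $c$ exceeds both $q'$ and the largest zero. The smaller root is bounded, so $\psi_j$ has no zero in $(q',1]$. On that interval, the bound on $u$ gives
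\begin{align*}
\frac{d}{dc}\ln\left(\psi_j^2(1-c^2)^{(d-1)/2}\right)&\le-(d-1)\sqrt{q'(c-q')},\\
\frac{d}{dc}\ln\psi_j^2&\le\frac{(d-1)q'^2}{(1-q'^2)c+\sqrt{(1-q'^2)(c^2-q'^2)}}.
\end{align*}
Integrating from $q'$ and using \eqref{eq:sup} proves (c), and the first part of (d) for $c\ge q'$. For $c<q'$, that part follows from (a) and \eqref{eq:sup}.
\end{IEEEproof}

\begin{lemma}\label{lem:pairs}
There is a sequence $\Theta_d$ as in \eqref{eq:theta} such that every family of total measure $P$ satisfies
\begin{align}\label{eq:pairs}
2\sum_{\{i,j\}\text{ close}}p_{ij}\ge\Theta_d\left(P^2-Pe^{-d(L(h)/2-J(q))+o(d)}\right).
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $F_{ij}(c)$ denote $p_{ij}/(p_ip_j)$ as a function of $c=c_{ij}$. By \eqref{eq:sizes}, for $c\ge q-d^{-1/5}$,
\begin{align*}
F_{ij}(c)=e^{dH(c)+o(d)},\qquad H(c)\triangleq\frac12\ln\frac{1+c-2h}{(1+c)(1-h)^2}.
\end{align*}
We have $H(q)-G(q)=\frac12\ln(1-\gamma^2)$. Furthermore, $H-G$ is strictly increasing on $[q,1]$. Indeed,
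\begin{align*}
H'(c)=\frac{h}{(1+c)(1+c-2h)}\ge\frac{q}{(1+c)(1+c-2q)},
\end{align*}
and the right-hand side exceeds $G'(c)$ because, with $x=c-q\in(0,1-q]$,
\begin{align*}
q(1+c)(1+c-2q)-(1-q^2)c=x(q^2+2q+qx-1)\le x(3q-1)<\sqrt{(1-q^2)(c^2-q^2)}.
\end{align*}

Suppose first that $h>q$, and take $g$ from Lemma~\ref{lem:poly} with $D=0$. Then $g(c_{ij})\le(1-\gamma^2)^{-d/2}e^{o(d)}F_{ij}(c_{ij})$ for close pairs, and $g(c_{ij})\le0$ for the other pairs. Apply \eqref{eq:delsarte} to the measure with mass $p_i$ at $\bu_i$. The diagonal terms contribute at most
\begin{align}\label{eq:diag}
(\max g)\sum_ip_i^2\le Pe^{-d(L(h)/2-J(q))+o(d)},
\end{align}
and \eqref{eq:pairs} follows.

Now let $h=q$. A loss of $e^{o(d)}$ is no longer acceptable. We will perturb the centers at random, so that the narrow peak of $gw$ spreads into the shape of $F_{ij}w$ for all pairs at once.

\emph{Step 1: The shape of $F_{ij}w$.}
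Take two unit vectors with inner product $c'$, and replace one of them by a uniformly chosen unit vector having inner product $a$ with it. The new inner product of the two has density
\begin{align*}
k_a(c|c')=\frac1b\,w_{d-1}\!\left(\frac{c-ac'}{b}\right),\qquad b=\sqrt{(1-a^2)(1-c'^2)}.
\end{align*}
The product $w(a)w(c')k_a(c|c')$ is symmetric in $a,c,c'$, being the joint density of the inner products of three independent uniform unit vectors. Let $\varphi_s$ be the centered normal density with standard deviation $s$. From the formula for $w_{d-1}$,
\begin{align}\label{eq:normal}
d^{-1/2}w_{d-1}(z/\sqrt d)\to\varphi_1(z)\text{ locally uniformly},\qquad d^{-1/2}w_{d-1}(z/\sqrt d)=O(e^{-z^2/4}),
\end{align}
and $w_{d-1}(x)\ge e^{-dx^2}$ for $|x|\le0.7$.

By the symmetry, $F_{ij}(c)w(c)=\E k_a(c|c')$, where $a$ and $c'$ are independent with density $w$ conditioned on $a\ge s_i$ and $c'\ge s_j$. With probability $1-o(1)$, they are within $d^{-3/4}$ of $s_i$ and $s_j$. On this event, $b=1-q+o(1)>1/2$ and $ac'=q+(z_i+z_j+o(1))/\sqrt d$, where $z_i=\sqrt{qd}\,(s_i-\sqrt q)\in[-M,M]$. Consequently, for some constant $C_1$,
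\begin{align}
d^{-1/2}(F_{ij}w)(q+z/\sqrt d)&\ge\varphi_{1-q}(z-z_i-z_j)-o(1)&&\text{for bounded }z,\label{eq:Flocal}\\
(F_{ij}w)(c)&\ge C_1^{-1}e^{-8d(c-q)^2}&&\text{for }|c-q|\le1/4.\label{eq:Ftail}
\end{align}

\emph{Step 2: The perturbation.}
Fix $\eta>0$. Choose a continuous probability density $\chi\le(1+\eta)\varphi_{(1-q)/\sqrt2}$, supported in some interval $[-D_0,D_0]$. Take $g$ from Lemma~\ref{lem:poly} with $D=2(M+D_0+1)$. Independently for each $i$, draw $\xi_i$ from $\chi$ and put
\begin{align*}
\tau_i=(D/2-z_i-\xi_i)/q\in[1,D/q],\qquad a_i=1-\tau_i/\sqrt d.
\end{align*}
Let $\tilde\bu_i$ be uniform among the unit vectors having inner product $a_i$ with $\bu_i$. For $i\ne j$, let $\tilde g_{ij}(c)$ denote $\E g_+(\langle\tilde\bu_i,\tilde\bu_j\rangle)$ as a function of $c=c_{ij}$. We claim that for large $d$,
\begin{align}\label{eq:dom}
\tilde g_{ij}(c)\le\begin{cases}(1+\eta)^3F_{ij}(c),&c\ge q-d^{-1/5},\\0,&c<q-d^{-1/5}.\end{cases}
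\end{align}
Each center moves by $O(d^{-1/4})$, so the second case follows from Lemma~\ref{lem:poly}(a). For the first case, the symmetry in Step 1 shows that $\tilde g_{ij}w$ is the density of $c_2$ in the following chain. The initial value $c_0$ is distributed according to the finite measure $g_+w$, then $c_1$ is drawn from $k_{a_i}(\cdot|c_0)$, and then $c_2$ from $k_{a_j}(\cdot|c_1)$. Put $D_1=6D/q$.

\emph{Step 3: The range $|c-q|\le D_1/\sqrt d$.}
By Lemma~\ref{lem:poly}(b) and \eqref{eq:normal}, the measure of $c_1$ has mass $1+o(1)$, and $\sqrt d\,(c_1-q)-(D-q\tau_i)\to0$ in measure. Only values $c_1=q+O(d^{-1/4})$ can lead to $c_2=c$. Let $\pi_j$ be the density of $\tau_j$. Uniformly for these $c_1$,
\begin{align}\label{eq:last}
d^{-1/2}\int\pi_j(\tau)\,k_{1-\tau/\sqrt d}(c|c_1)\,d\tau=q^{-1}\pi_j\!\left(\sqrt d\,(c_1-c)/q\right)+o(1).
\end{align}
To see this, substitute $\tau=\sqrt d\,(c_1-c)/c_1+d^{-1/4}y$. On the support of $\pi_j$, we have $B\triangleq d^{1/4}b=\sqrt{2\tau(1-q^2)}+o(1)$, and the left-hand side becomes
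\begin{align*}
\int\frac{\pi_j(\tau)}{B\sqrt d}\,w_{d-1}\!\left(\frac{c_1y}{B\sqrt d}\right)dy.
\end{align*}
Now \eqref{eq:last} follows from \eqref{eq:normal}, since the $\pi_j$ are translates of one continuous function and are supported in $[1,D/q]$.

Integrate \eqref{eq:last} over $c_1$, with $c=q+z/\sqrt d$. Up to $o(1)$, the result is the density at $z$ of $D-q\tau_i-q\tau_j=z_i+z_j+\xi_i+\xi_j$. Thus
\begin{align*}
d^{-1/2}(\tilde g_{ij}w)(c)=(\chi*\chi)(z-z_i-z_j)+o(1)\le(1+\eta)^2\varphi_{1-q}(z-z_i-z_j)+o(1).
\end{align*}
The normal density is bounded away from zero in this range, so \eqref{eq:Flocal} gives \eqref{eq:dom}.

\emph{Step 4: The remaining values of $c$.}
Let $x=|c-q|\in[D_1/\sqrt d,1/4]$. Along any chain ending at $c$, all values are within $o(1)$ of $c$, and both transition densities are at most $d^{O(1)}$. Either $|c_0-q|\ge x/3$, or one of the two steps has size at least $x/3$.

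In the first case, Lemma~\ref{lem:poly}(a) forces $c_0\ge q'+x/6$, and Lemma~\ref{lem:poly}(c) applies. In the second case, the step ends at least $x/6$ away from its conditional mean. Since $b^2=O(d^{-1/2})$, \eqref{eq:normal} bounds its density by $d^{O(1)}\exp(-b_1d^{3/2}x^2)$ for a constant $b_1>0$. As $d^{3/2}x^2\ge dx^{3/2}$, the two cases together give
\begin{align*}
(\tilde g_{ij}w)(c)\le d^{O(1)}\exp(-b_2dx^{3/2})
\end{align*}
for a constant $b_2>0$. Choose $x_0\in(0,1/4]$ with $8\sqrt{x_0}\le b_2/2$. Because $dx^{3/2}\ge d^{1/4}$, comparison with \eqref{eq:Ftail} proves \eqref{eq:dom} for $x\le x_0$.

For $c\ge q+x_0$, Lemma~\ref{lem:poly}(d) and the continuity of $G$ give $\tilde g_{ij}(c)\le e^{dG(c)+o(d)}$. Here $H(c)-G(c)\ge H(q+x_0)-G(q+x_0)>0$, which completes the proof of \eqref{eq:dom}.

\emph{Step 5: Conclusion.}
Apply \eqref{eq:delsarte} to $\mu=\sum_ip_i\mu_i$, where $\mu_i$ is the law of $\tilde\bu_i$. The diagonal terms are bounded by \eqref{eq:diag} and the others by \eqref{eq:dom}. This proves \eqref{eq:pairs} with $(1+\eta)^{-3}(1-o(1))$ in place of $\Theta_d$. Finally, let $\eta$ tend to zero sufficiently slowly with $d$.
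\end{IEEEproof}

It remains to pass from pairwise intersections to $(N-1)_+$. As in Hunter's inequality \cite{hunter}, we count the edges of a forest, but the forest here depends on the point $\by$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:caps}]
Let $\Theta_d$ be the sequence from Lemma~\ref{lem:pairs}. By \eqref{eq:cond}, we can fix $\delta'$ with $L(h)/9<\delta'<\delta-\frac12\ln(1-\gamma^2)$. Put $T=e^{-\delta'd}$, so that $\Theta_dt=o(T)$.

Order all pairs by nonincreasing inner product, breaking ties in a fixed way, and process the close pairs in this order. Each index starts with load $0$ and is \emph{active} as long as its load is at most $T$. A pair $\{i,j\}$ is \emph{accepted} if both indices are active when it is processed. In that case, add $p_{ij}/p_i$ to the load of $i$ and $p_{ij}/p_j$ to the load of $j$. Let $W$ be the sum of $p_{ij}$ over the accepted pairs.

We first show that
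\begin{align}\label{eq:forest}
\int(N-1)_+\,d\nu\ge(1-o(1))W.
\end{align}
Say that a third index $k$ \emph{blocks} an accepted pair $\{i,j\}$ if $k$ is active when $\{i,j\}$ is processed and at least one of $\{i,k\}$, $\{j,k\}$ precedes $\{i,j\}$. For a point $\by$, form a graph on the $N(\by)$ indices whose caps contain $\by$. Its edges are the accepted pairs of these indices that are not blocked by any of them.

This graph is a forest. Otherwise, let $\{i,j\}$ be the earliest edge of a cycle. Let $\{l,i\}$ and $\{j,k\}$ be its neighbors on the cycle, labeled so that $\{l,i\}$ precedes $\{j,k\}$. When $\{l,i\}$ is processed, $j$ is still active, because $\{j,k\}$ is accepted later. Then $j$ blocks $\{l,i\}$, a contradiction.

The graph therefore has at most $(N(\by)-1)_+$ edges. Integrating over $\by$ gives
\begin{align*}
\int(N-1)_+\,d\nu\ge W-\sum_{\{i,j\}\text{ accepted}}\ \sum_{k\text{ blocks }\{i,j\}}p_{ijk}.
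\end{align*}
If $k$ blocks $\{i,j\}$, then $\{i,j\}$ is the second or third pair of the triple $\{i,j,k\}$, and all three indices are active when it is processed. So each triple occurs at most twice in the double sum, and its two earliest pairs are accepted. Relabel the triple so that these are $\{i,k\}$ and then $\{i,j\}$. Now \eqref{eq:triple} applies. For a given accepted pair $\{i,j\}$ and endpoint $i$, the sum of $p_{ik}/p_i$ over earlier accepted pairs is at most $T$, because $i$ was still active. The double sum is thus at most $4Te^{dL(h)/9+o(d)}W=o(1)W$, proving \eqref{eq:forest}.

Write $P=P_0+P_1$, where $P_1$ is the total measure of the caps that remain active to the end. Every other index has final load above $T$, so $TP_0\le2W$, and hence
\begin{align}\label{eq:dead}
\Theta_dtP_0\le o(1)W.
\end{align}
Every close pair of indices that remain active was accepted. Apply Lemma~\ref{lem:pairs} to these caps, and use the right inequality in \eqref{eq:cond} and $P_1^2\ge2tP_1-t^2$. This gives
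\begin{align}\label{eq:alive}
W\ge\tfrac12\Theta_d\left(P_1^2-o(t)P_1\right)\ge\Theta_d\left[(1-o(1))\,tP_1-\tfrac12t^2\right].
\end{align}
By \eqref{eq:dead} and \eqref{eq:alive}, $(1+o(1))W\ge\Theta_d[(1-o(1))tP-\frac12t^2]$. Together with \eqref{eq:forest}, this is \eqref{eq:caps}, after a factor $1-o(1)$ is absorbed into $\Theta_d$.
\end{IEEEproof}

\section{Numerical results}\label{sec:num}

We compare the theorems with the bound that follows from sphere packing alone. Suppose that all packings have density at most $\kappa_\text{p}^{-d+o(d)}$. Then $\Omega(\bA)$ has a facet within distance $(\kappa/\kappa_\text{p}+o(1))\omega_0$ of the origin. For $\kappa<\kappa_\text{p}$, the part of $\Delta$ beyond the hyperplane of that facet gives
\begin{align}\label{eq:packing}
\varepsilon\ge\left(1-\kappa^2/\kappa_\text{p}^2\right)^{d/2}e^{-o(d)}.
\end{align}
The classical value $\kappa_\text{p}\approx1.515$ \cite{kl} was recently raised to $\sqrt{2\pi/e}\approx1.520$ \cite{openai}. Table~\ref{tab:rates} uses the latter value. The further improvement in \cite{zubrilina} does not affect the digits shown.

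\begin{table}[h]
\centering
\caption{Limits of the $d$th roots of the bounds on $\sigmae^2/\sigma^2$. In the first three rows, the last two bounds also have the same leading constant.}
\label{tab:rates}
\begin{tabular}{c|cccc}
\hline
$\kappa$ & Lower bound \cite{agrell} & Lower bound \eqref{eq:packing} & Theorems \ref{th:main} and \ref{th:high} & Upper bound $\kappa^{-d}/2$\\
\hline\hline
$1.02$ & $0$ & $0.742$ & $0.980$ & $0.980$\\
$1.05$ & $0$ & $0.723$ & $0.952$ & $0.952$\\
$1.07$ & $0$ & $0.710$ & $0.935$ & $0.935$\\
\hline
$1.10$ & $0$ & $0.690$ & $0.908$ & $0.909$\\
$1.20$ & $0$ & $0.614$ & $0.806$ & $0.833$\\
$1.40$ & $0$ & $0.390$ & $0.504$ & $0.714$\\
\hline
\end{tabular}
\end{table}

The new bounds exceed \eqref{eq:packing} by an exponential factor for all $1<\kappa<1.507$. The packing bound is the stronger one only in the short interval from about $1.507$ to $\kappa_\text{p}$.

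\section{Conclusions}

For a flat, isotropically bandlimited spectrum and a fixed oversampling factor $1<\kappa<\kappa_*\approx1.071$, the minimum error variance of lattice sampling is asymptotic to $\frac12\kappa^{-d}\sigma^2$, and random lattices attain it. An exponential lower bound holds for $\kappa_*\le\kappa<\sqrt2\,\kappa_*$. These results are asymptotic and do not identify an optimal lattice in any particular dimension. We have not determined the true exponent above $\kappa_*$, nor whether the recent improvements of the packing bound can be used to widen the interval in Theorem~\ref{th:main}.

\begin{thebibliography}{99}
\bibitem{petersen} D. P. Petersen and D. Middleton, ``Sampling and reconstruction of wave-number-limited functions in $N$-dimensional Euclidean spaces,'' \emph{Inf. Control}, vol.~5, 1962.
\bibitem{landau} H. J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol.~117, 1967.
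\bibitem{agrell} E. Agrell and B. Cs\'ebfalvi, ``Multidimensional sampling of isotropically bandlimited signals,'' arXiv:1703.00471, 2017.
\bibitem{rogers} C. A. Rogers, ``Lattice coverings of space,'' \emph{Mathematika}, vol.~6, 1959.
\bibitem{efr} P. Erd\H{o}s, L. Few, and C. A. Rogers, ``The amount of overlapping in partial coverings of space by equal spheres,'' \emph{Mathematika}, vol.~11, 1964.
\bibitem{hoehner} S. Hoehner and G. Kur, ``On the optimality of random partial sphere coverings in high dimensions,'' arXiv:2501.10607.
\bibitem{kl} G. A. Kabatiansky and V. I. Levenshtein, ``Bounds for packings on a sphere and in space,'' \emph{Probl. Inf. Transm.}, vol.~14, 1978.
\bibitem{openai} OpenAI, report determining the exponential rate of the Cohn--Elkies bound, 2026, Ch.~1, Th.~1.1, as quoted in \cite{zubrilina}.
\bibitem{zubrilina} N. Zubrilina, ``Beyond Cohn--Elkies,'' arXiv:2612.31342, 2026.
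\bibitem{abl} A. E. Ashikhmin, A. Barg, and S. N. Litsyn, ``A new upper bound on the reliability function of the Gaussian channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.
\bibitem{burnashev} M. V. Burnashev, ``Code spectrum and reliability function: Gaussian channel,'' \emph{Probl. Inf. Transm.}, vol.~43, 2007, arXiv:0706.0682.
\bibitem{benhaim} Y. Ben-Haim and S. Litsyn, ``Improved upper bounds on the reliability function of the Gaussian channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{cohn} H. Cohn and M. de Courcy-Ireland, ``The Gaussian core model in high dimensions,'' \emph{Duke Math. J.}, vol.~167, 2018.
\bibitem{siegel} C. L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol.~46, 1945.
\bibitem{ingber} A. Ingber, R. Zamir, and M. Feder, ``Finite-dimensional infinite constellations,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013, arXiv:1103.0171.
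\bibitem{dgs} P. Delsarte, J. M. Goethals, and J. J. Seidel, ``Spherical codes and designs,'' \emph{Geom. Dedicata}, vol.~6, 1977.
\bibitem{barg} A. Barg and D. Nogin, ``Spectral approach to linear programming bounds on codes,'' \emph{Probl. Inf. Transm.}, vol.~42, 2006.
\bibitem{hunter} D. Hunter, ``An upper bound for the probability of a union,'' \emph{J. Appl. Probab.}, vol.~13, 1976.
\end{thebibliography}

\end{document}
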